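\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Exact asymptotics of the proximal Gauss-Newton method for analytic residuals and subanalytic convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how a convergent, non-terminating proximal Gauss-Newton sequence approaches its limit. The space is finite dimensional, the residual is analytic, the penalty is convex and globally subanalytic, and the metric $H$ of the method is positive definite at the limit. Every such sequence has an exact two-step rate $\lambda^2\in[0,1]$, taken from a finite set. If $0<\lambda<1$, the even and the odd errors are each asymptotic to $\lambda^k$ times a fixed vector. If the Hessian of the smooth term is strictly smaller than $(1+\lambda)H$ at the limit, which sufficient damping guarantees, then the normalized errors have finite length and converge. The error is then asymptotic to a geometric sequence or to a multiple of a rational power of $k$, or it has an exact rational Q-order. This is a discrete, nonsmooth form of Thom's gradient conjecture, and it also covers the gradient and forward-backward methods. No strict complementarity or second order sufficient condition is assumed. Examples show that the Hessian bound is sharp for every $\lambda$.
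\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^n$ be open, let $F:\Omega\to\R^m$ be real analytic and let $J:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The associated \emph{penalized nonlinear least squares} problem is
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \varphi(x):=f(x)+J(x),\qquad f(x)=\tfrac12\|F(x)\|^2 .
\end{equation}
For a positive definite matrix $H$, let $\prox_J^H(z)$ be the minimizer of $J(x)+\frac12\ip{H(x-z)}{x-z}$. We study the iteration
\begin{equation}\label{eq:it}
x_{k+1}=\prox_J^{H(x_k)}\big(x_k-H(x_k)^{-1}\nabla f(x_k)\big),\qquad k=0,1,\ldots.
\end{equation}
The choice $H(x)=F'(x)^*F'(x)$ gives the proximal Gauss-Newton method of Salzo and Villa \cite{SV}. Adding $\mu I$ to this matrix gives its damped version, and $H=I/\alpha$ gives the forward-backward method.

The local theory in \cite{SV}, and its majorant form due to Bouza Allende and Gon\c calves \cite{BG}, bounds the error from above when the residual is small. In \cite{BG}, analyticity of $F$ supplies an explicit scalar majorant. Our purpose is to show that analyticity also determines the \emph{actual} behaviour of the error, in size and in direction, provided that $J$ is globally subanalytic. This class contains all semialgebraic penalties, such as the $\ell^1$, group and nuclear norms, discrete total variation, and the indicators of polyhedra and spectrahedra.

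Suppose that $x_k\to x_*$ without termination and that $H(x_*)$ is positive definite. We prove that $x_{k+2}-x_*$ is asymptotic to $\lambda^2(x_k-x_*)$, up to $o(\|x_k-x_*\|)$, for one of finitely many numbers $\lambda\in[0,1]$. If moreover $\nabla^2f(x_*)\prec(1+\lambda)H(x_*)$, we prove that the secants $(x_k-x_*)/\|x_k-x_*\|$ have finite length, and we find the leading term of the error in the sublinear, linear and superlinear regimes.

For trajectories of the gradient \emph{flow} of an analytic function, convergence of the secants is Thom's gradient conjecture. It was proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP} and extended to polynomially bounded o-minimal structures in \cite{KP}. Choi and Hung \cite{CH} obtained exact rates and a version for evolution equations. For general convex functions the statement is false \cite{DHL}. These results do not apply to \eqref{eq:it}, whose step size does not tend to zero and whose objective is not smooth.

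For iterations, two kinds of results are closest to ours. The \L ojasiewicz inequality gives convergence, finite length of $\{x_k\}$ and upper bounds on the error \cite{AB,ABS,FGP}, but neither a leading term nor a direction. Sharp linear rates are known when an active manifold is identified, so that the iteration becomes smooth; see Liang, Fadili and Peyr\'e \cite{LFP} for forward-backward methods and Messerer, Baumg\"artner and Diehl \cite{MBD} for Gauss-Newton methods. That approach needs nondegeneracy conditions, which we do not assume. We are not aware of an earlier proof of the convergence of the secants at an arbitrary critical point, even for the fixed-step gradient method on an analytic function.

Several ideas are borrowed. The characteristic exponents and the quotient $\varphi/r^l$ used below come from \cite{KMP}. The increasing quotient of Subsection~\ref{s:tan} is of the kind used for nonlinear power methods \cite{Boyd}. Cycles of length two also occur in steepest descent \cite{Ak} and in symmetric threshold networks \cite{GO}. The step that replaces differentiation along a flow is a comparison of the next iterate with a point on a subanalytic arc through the current one.

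The rest of this section fixes notation. Section~\ref{s:pre} collects facts on subanalytic sets, proximity operators and the iteration. The main theorem is stated at the beginning of Section~\ref{s:main} and proved in its subsections. Section~\ref{s:sp} treats particular methods and shows that the Hessian bound is sharp.

\subsection{Notation and auxiliary results}

We write $\sigma(x):=\|x-x_*\|$ and $\partial\varphi:=\nabla f+\partial J$. For symmetric matrices, $A\prec A'$ means that $A'-A$ is positive definite. A sequence $\{u_k\}$ has \emph{finite length} if $\sum_k\|u_{k+1}-u_k\|<\infty$. We write $a_k\sim b_k$ if $a_k/b_k\to1$, and $a_k\asymp b_k$ if this ratio stays between positive constants. The letters $c,C,\theta$ denote positive constants that may change from line to line, with $\theta\le1$. Estimates on sequences are meant for all large $k$.

The following is a standard step in arguments of \L ojasiewicz type.

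\begin{proposition}\label{p:sum}
Let $\rho\in[1/2,1)$, $0\le\Psi'\le\Psi\le1$ and $b\ge0$. If both $b^2$ and $b\,(\Psi')^\rho$ are at most $C(\Psi-\Psi')$, then $b\le C'\big(\Psi^{1-\rho}-(\Psi')^{1-\rho}\big)$, where $C'$ depends only on $C$ and $\rho$.
\end{proposition}
\begin{proof}
We may assume $\Psi>0$. If $\Psi'\ge\Psi/2$, then $b\le2C\Psi^{-\rho}(\Psi-\Psi')$, and we use the concavity of $t^{1-\rho}$. Otherwise $b\le\sqrt C\,\Psi^{1-\rho}$ and $\Psi^{1-\rho}-(\Psi')^{1-\rho}\ge(1-2^{\rho-1})\Psi^{1-\rho}$.
\end{proof}

\section{Preliminary}\label{s:pre}

\subsection{Subanalytic sets}

We say \emph{definable} for globally subanalytic. A \emph{curve} is always a definable map of one real variable. Semialgebraic sets and restrictions of analytic functions to closed balls are definable, and so is everything obtained from them by first order formulas. We use the following standard facts; see \cite{DM}.
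\begin{itemize}
\item[{\bf d1)}] A definable subset of $\R$ is a finite union of points and intervals. Every definable family of nonempty sets has a definable selection. Definable maps admit $C^1$ cell decompositions.
\item[{\bf d2)}] (Curve selection.) Suppose that finitely many definable functions have limits in $[-\infty,+\infty]$ along a sequence in a definable set. Then they have the same limits, as $t\downarrow0$, along some curve in that set.
\item[{\bf d3)}] A definable function of $t>0$ is given near $0$ by a convergent Puiseux series, which can be differentiated termwise. Thus it vanishes near $0$ or is asymptotic to $at^m$, with $a\ne0$ and a rational \emph{exponent} $m$.
\item[{\bf d4)}] A continuous definable function on a compact set is H\"older continuous.
\end{itemize}
We record two consequences.
\begin{itemize}
\item[{\bf d5)}] Let $\omega$ be definable on $Z\subseteq\R^n\setminus\{0\}$, with $\limsup\omega\le0$ along every curve in $Z$ tending to $0$. Then $\omega(x)\le\|x\|^\theta$ near $0$, for some $\theta>0$.
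\item[{\bf d6)}] In a definable family of functions $\psi_u(t)$, only finitely many exponents occur.
\end{itemize}
For {\bf d5}, the supremum of $\max\{\omega,0\}$ on $\|x\|=t$ tends to $0$ by {\bf d2}, and {\bf d3} applies. For {\bf d6}, the exponent $\lim_{t\downarrow0}t\psi_u'(t)/\psi_u(t)$ is definable in $u$ and rational, and {\bf d1} applies.

Call a definable set $E\subseteq\R^n\times\R\times[0,\infty)$ a \emph{slope set} if every curve $(u,y,p)$ in $E$ satisfies $|y'|\le p\|u'\|$ except at finitely many points. The next lemma is a version for families of the nonsmooth \L ojasiewicz inequality \cite{BDL}. The set $A$ plays the role of the asymptotic critical values in \cite{KMP}.

\begin{lemma}\label{l:loj}
Let $(E_t)_{t>0}$ be a definable family of slope sets on which $u$ and $y$ are uniformly bounded. There are a finite set $A\subset\R$ and $\rho\in[1/2,1)$ such that, for all small $t$,
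\[
\dist(y,A)^\rho\le C(p+t^\theta),\qquad (u,y,p)\in E_t .
\]
If $E_t$ does not depend on $t$, the term $t^\theta$ can be omitted.
\end{lemma}
\begin{proof}
We may discard the points with $p>1$ and assume $E_t\neq\emptyset$ for small $t$. Let $E_0$ be the compact definable set of cluster points of $E_t$ as $t\downarrow0$. By compactness and {\bf d3}, every point of $E_t$ is within $t^\theta$ of $E_0$, and $\dist(e,E_t)\to0$ for each $e\in E_0$. It therefore suffices to prove $\dist(y,A)^\rho\le Cp$ on $E_0$.

Let $e(s)=(u(s),y(s),p(s))$ be a curve in $E_0$. Select definably $e(s,t)\in E_t$ within $\dist(e(s),E_t)+t$ of $e(s)$. By cell decomposition, for all but finitely many $s_0$ there is a rectangle $(s_0-\epsilon,s_0+\epsilon)\times(0,\epsilon)$ on which $e(s,t)$ is $C^1$ and each coordinate is monotone in $s$. On this rectangle,
\[
|y(s_1,t)-y(s_2,t)|\le\max_{i=1,2}p(s_i,t)\ \|u(s_1,t)-u(s_2,t)\|_1 .
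\]
Letting $t\downarrow0$ and then $s_2\to s_1$, we obtain
\begin{equation}\label{eq:slope}
|y'|\le\sqrt n\,p\,\|u'\|\quad\text{except at finitely many points.}
\end{equation}

Let $A$ consist of $0$ and of the values of $y$ at points of $E_0$ with $p=0$. If $A$ contained an interval, a curve $(u(s),s,0)$ would violate \eqref{eq:slope}. So $A$ is finite.

Fix $a\in A$ and a sign, and suppose that $y$ takes the value $a\pm s$ on $E_0$ for arbitrarily small $s>0$, hence for all small $s$. Select $(u(s),a\pm s,p(s))\in E_0$ with $p(s)$ minimal. Since $u$ is bounded, {\bf d3} gives $\|u'(s)\|\le Cs^{-\rho}$ for some $\rho\in[1/2,1)$. Then \eqref{eq:slope} gives $p(s)\ge cs^\rho$. Where $y$ stays away from $A$, $p$ is bounded below by compactness. Taking the largest of the finitely many $\rho$ proves the inequality on $E_0$. For the last assertion, let $t\downarrow0$.
\end{proof}

We will apply the lemma to convergent sequences $y_k\to a$. For these, $|y_k-a|\le\dist(y_k,A)$ for large $k$, whether or not $a\in A$. Most of our slope sets come from the chain rule
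\begin{equation}\label{eq:chain}
(\varphi\circ x)'(t)=\ip{v(t)}{x'(t)},
\end{equation}
valid except at finitely many $t$ along every curve with $v(t)\in\partial\varphi(x(t))$. To see it, divide the subgradient inequality for $J(x(t+h))-J(x(t))$ by $h$, and let $h\to0$ from both sides.

\subsection{Proximity operators}

Write $\prox_J:=\prox_J^I$. The expansion below is an instance of the semismoothness of tame maps \cite{BDL2}.

\begin{lemma}\label{l:prox}
Let $J$ be definable, with $\min J=J(0)=0$. There is a definable, positively homogeneous, firmly nonexpansive map $P$ such that $\prox_J(w)=P(w)+O(\|w\|^{1+\theta})$ as $w\to0$. It is the gradient of $\frac12\ip{P(w)}{w}$, and
\begin{equation}\label{eq:P}
\ip{P(w)}{w}+\ip{P(w')}{w'}\ge2\ip{P(w)}{w'}+\|P(w)-P(w')\|^2,\qquad w,w'\in\R^n .
\end{equation}
\end{lemma}
\begin{proof}
The map $\prox_J$ is firmly nonexpansive, vanishes at $0$, and is the gradient of the convex function $h=(J+\frac12\|\cdot\|^2)^*$, with $h(0)=0$. By {\bf d3}, $P(w):=\lim_{t\downarrow0}\prox_J(tw)/t$ exists. These quotients are nonexpansive in $w$, so the convergence is uniform on bounded sets, and {\bf d5} gives the error term.

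Consequently $P$ is the gradient of the convex function $h_0=\lim_{t\downarrow0}h(t\,\cdot)/t^2$. By homogeneity, $h_0(w)=\frac12\ip{P(w)}{w}$. Now \eqref{eq:P} is a rearrangement of
\[
h_0(w')\ge h_0(w)+\ip{P(w)}{w'-w}+\tfrac12\|P(w')-P(w)\|^2,
\]
which holds for every convex function with nonexpansive gradient \cite[Theorem 2.1.5]{Nes}.
\end{proof}

\subsection{The proximal Gauss-Newton method}\label{s:norm}

From now on $f$ is any analytic function, $H$ is any analytic map into the symmetric matrices, and $J$ is definable. Let $x^+$ be the result of one step of \eqref{eq:it} from $x$, and put $d=x^+-x$. The step is characterized by
\begin{equation}\label{eq:opt}
-\nabla f(x)-H(x)d\in\partial J(x^+).
\end{equation}
Suppose that $x_k\to x_*\in\Omega$ and $H(x_*)\succ0$. The graph of $\partial J$ is closed, so $-\nabla f(x_*)\in\partial J(x_*)$. The iteration is unchanged by affine changes of variables, by adding constants, and by moving a linear function from $f$ to $J$. We may therefore normalize:
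\begin{equation}\label{eq:norm}
x_*=0,\quad H(0)=I,\quad f(0)=0,\quad\nabla f(0)=0,\quad\min J=J(0)=0,\qquad B:=I-\nabla^2f(0).
\end{equation}

The map $x\mapsto x^+$ is definable near $0$. Monotonicity of $\partial J$, applied to \eqref{eq:opt} and $0\in\partial J(0)$, gives $\|x^+\|\le C\|x\|$. Then \eqref{eq:opt} says that $x^+=\prox_J(Bx+O(\|x\|^2))$, so
\begin{equation}\label{eq:T}
x^+=Tx+O(\|x\|^{1+\theta}),\qquad\text{where } Tx:=P(Bx).
\end{equation}
We call $T$ the \emph{tangent iteration}. It is Lipschitz and positively homogeneous, but in general not linear. Also by \eqref{eq:opt},
\begin{equation}\label{eq:v}
v^+:=\nabla f(x^+)-\nabla f(x)-H(x)d\in\partial\varphi(x^+),\qquad v^+=-Bd+O(\|x\|\|d\|).
\end{equation}
For $y,z$ near $0$ and $v\in\partial\varphi(y)$, convexity of $J$ and Taylor's formula give
\begin{equation}\label{eq:low}
\varphi(z)\ge\varphi(y)+\ip{v}{z-y}+\tfrac12\ip{(I-B)(z-y)}{z-y}-C(\|y\|+\|z\|)\|z-y\|^2 .
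\end{equation}
Taking $(y,v,z)=(x^+,v^+,x)$, we find that, for $x$ near $0$,
\begin{equation}\label{eq:desc}
\varphi(x)-\varphi(x^+)\ge c\|d\|^2\qquad\text{if } I+B\succ0 .
\end{equation}
Taking $z=0$ and using $J\ge0$, we find $|\varphi(y)|\le\|v\|\|y\|+C\|y\|^2$.

A subscript $k$ denotes evaluation at $x_k$, except that $v_{k+1}\in\partial\varphi(x_{k+1})$ is the vector $v^+$ obtained from $x_k$. In particular $\|v_{k+1}\|\le C\|d_k\|$ and $\varphi_k\to0$.

\section{Asymptotic analysis of the proximal Gauss-Newton method}\label{s:main}

We now state the main result. To prove it, we first study the tangent iteration, which determines $\lambda$ and settles the linear regime. We then introduce the characteristic exponents of $\varphi$ and use them in the two remaining regimes.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq\R^n$ be open, $f:\Omega\to\R$ analytic, and $H$ an analytic map from $\Omega$ into the symmetric matrices. Let $J$ be proper, convex and lower semicontinuous, with globally subanalytic epigraph. Suppose that a sequence generated by \eqref{eq:it} converges to $x_*\in\Omega$, that $H(x_*)\succ0$, and that $x_k\ne x_*$ for all $k$. Then there is $\lambda\in[0,1]$ such that
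\begin{equation}\label{eq:rate}
x_{k+2}-x_*=\lambda^2(x_k-x_*)+o(\sigma(x_k)),
\end{equation}
and the following hold.
\begin{itemize}
\item[{\bf i)}] If $0<\lambda<1$, then $\lambda^{-k}(x_k-x_*)$ has a nonzero limit along the even indices and a nonzero limit along the odd indices.
\item[{\bf ii)}] If $\lambda=0$, then $\sigma(x_{k+2})=O(\sigma(x_k)^{1+\theta})$ for some $\theta>0$.
\end{itemize}
Suppose in addition that
\begin{equation}\label{eq:h}
\nabla^2f(x_*)\prec(1+\lambda)H(x_*).
\end{equation}
Then the sequence of secants $(x_k-x_*)/\sigma(x_k)$ has finite length, and hence converges. Moreover, for some $\beta>0$:
\begin{itemize}
\item[{\bf iii)}] if $\lambda=1$, then $\sigma(x_k)\sim\beta k^{-\nu}$ with a rational $\nu>0$;
\item[{\bf iv)}] if $0<\lambda<1$, then $\sigma(x_k)\sim\beta\lambda^k$;
\item[{\bf v)}] if $\lambda=0$, then $\sigma(x_{k+1})\sim\beta\sigma(x_k)^\nu$ with a rational $\nu>1$.
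\end{itemize}
The number $\lambda$, and $\nu$ when it is defined, belong to a finite set that depends only on $f$, $J$, $H$ and $x_*$.
\end{theorem}

\begin{remark}
The point $x_*$ need not be a minimizer or an isolated stationary point. Condition \eqref{eq:h} bounds the Hessian only from above, and it holds for every $\lambda$ if $\nabla^2f(x_*)\prec H(x_*)$.
\end{remark}

The conclusions are invariant under affine changes of variables: an invertible linear map induces a diffeomorphism of the unit sphere, and ratios of norms converge once the secants do. For the rest of this section we assume the hypotheses of the first part of the theorem and the normalization \eqref{eq:norm}. Condition \eqref{eq:h} then reads $B+\lambda I\succ0$.

\subsection{The tangent iteration}\label{s:tan}

Put $N(x):=\ip{Tx}{Bx}$. Firm nonexpansiveness of $P$ gives
\begin{equation}\label{eq:N}
\|Tx\|^2\le N(x)\le\|B\|\|x\|\|Tx\|\le\|B\|^2\|x\|^2 .
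\end{equation}
When $N(x)>0$, define
\[
s(x):=\frac{N(Tx)}{N(x)},\qquad D(x):=\frac{\|T^2x-s(x)x\|}{\|x\|},\qquad\kappa(x):=\min\Big\{s(x),\frac{N(x)}{\|x\|^2}\Big\}.
\]
Put $\kappa(x)=0$ if $x\neq0$ and $N(x)=0$. These functions are homogeneous of degree zero, and $s\le\|B\|^2$ by \eqref{eq:N}. The function $\kappa$ is continuous on the unit sphere, so it is H\"older continuous there by {\bf d4}.

\begin{lemma}\label{l:mono}
If $\kappa(x)>0$, then $s(Tx)-s(x)\ge cD(Tx)^2$ and $\kappa(Tx)\ge s(x)\ge\kappa(x)$.
\end{lemma}
\begin{proof}
Write $y=Tx$ and $s=s(x)>0$. Apply \eqref{eq:P} with $w=sBx$ and $w'=BTy$. Since $B$ is symmetric, $\ip{P(w)}{w'}=s\ip{By}{Ty}=sN(y)$. Hence
\[
s^2N(x)+N(Ty)\ge2sN(y)+\|T^2y-sy\|^2 .
\]
Dividing by $N(y)=sN(x)$ gives $\Delta:=s(y)-s\ge\|T^2y-sy\|^2/N(y)$. By \eqref{eq:N} and $\Delta\le\|B\|^2$, we get $D(y)\le\|B\|\sqrt\Delta+\Delta\le2\|B\|\sqrt\Delta$. Finally, $N(y)/\|y\|^2\ge N(y)/N(x)=s$.
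\end{proof}

\begin{lemma}\label{l:spec}
Along every curve of unit vectors with $N>0$ we have $|s(x)'|\le2\|B\|^2D(x)\|x'\|/N(x)$, except at finitely many points. The set
\[
\Lambda:=\{\lambda>0:\ T^2u=\lambda^2u\text{ for some }u\ne0\}
\]
is finite.
\end{lemma}
\begin{proof}
Let $y=Tx$. By Lemma~\ref{l:prox}, $N(x)'=2\ip{y}{Bx'}$ and $N(y)'=2\ip{Ty}{By'}$. The product rule gives $N(x)'=\ip{y'}{Bx}+\ip{y}{Bx'}$, so also $N(x)'=2\ip{Bx}{y'}$. Therefore
\[
s(x)'=\frac{N(y)'-s(x)N(x)'}{N(x)}=\frac{2\ip{B(T^2x-s(x)x)}{y'}}{N(x)} .
\]
As $\|y'\|\le\|B\|\|x'\|$, the first assertion follows.

Let $T^2u=\lambda^2u$ with $\lambda>0$ and $\|u\|=1$. Then $\kappa(u)>0$ by \eqref{eq:N}. We have $s(u)\le s(Tu)\le s(T^2u)=s(u)$ and $s(u)s(Tu)=\lambda^4$. Thus $s(u)=\lambda^2$ and $D(u)=0$. If $\Lambda$ contained an interval, a curve $\lambda\mapsto u(\lambda)$ would contradict the first assertion.
\end{proof}

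\subsection{Relationship of the tangent iteration with the sequence}

\begin{lemma}\label{l:rate}
Relation \eqref{eq:rate} holds for some $\lambda\in(\Lambda\cup\{0\})\cap[0,1]$, and so do items {\bf i} and {\bf ii} of Theorem~\ref{th:main}.
\end{lemma}
\begin{proof}
We first transfer Lemma~\ref{l:mono} to the sequence. Let $\theta$ be as in \eqref{eq:T}. If $\kappa_k>\|x_k\|^{\theta/2}$, then $\|Tx_k\|\ge\kappa_k\|x_k\|/\|B\|$ by \eqref{eq:N}, so the directions of $x_{k+1}$ and $Tx_k$ differ by $O(\|x_k\|^{\theta/2})$. H\"older continuity of $\kappa$ gives, with a smaller $\theta$,
\begin{equation}\label{eq:k1}
\kappa_{k+1}\ge\kappa_k-C\|x_k\|^\theta .
\end{equation}
For the other indices \eqref{eq:k1} is trivial. Now fix $\alpha>0$. The functions $N,s,D$ are bounded and Lipschitz on the unit vectors with $N\ge\alpha/2$. So, whenever $\kappa_k\ge\alpha$, we have $N_k\asymp\|x_k\|^2$ and
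\begin{gather}
\kappa_k\le s_k\le\kappa_{k+1}+C\|x_k\|^\theta,\qquad N_{k+1}/N_k=s_k+O(\|x_k\|^\theta),\label{eq:k2}\\
s_{k+1}-s_k\ge cD_{k+1}^2-C\|x_k\|^\theta,\label{eq:k3}
\end{gather}
with constants depending on $\alpha$.

Suppose that the bounded sequence $\{\kappa_k\}$ does not converge. Choose $\alpha<\alpha'$ strictly between its lower and upper limits, with $1\notin[\alpha,\alpha']$. There are arbitrarily large $i<j$ with $\kappa_i\ge\alpha'$, $\kappa_j\le\alpha$, and $\alpha<\kappa_k<\alpha'$ for $i<k<j$. For these intermediate $k$, \eqref{eq:k2} shows that $N_{k+1}/N_k$ stays on one side of $1$ and away from it. Summing \eqref{eq:k1} and a geometric series gives
\[
\alpha'-\alpha\le C\sum_{k=i}^{j-1}\|x_k\|^\theta\le C\sup_{k\ge i}\|x_k\|^\theta,
\]
which is false for large $i$. Thus $\kappa_k\to\lambda^2$ for some $\lambda\ge0$.

By \eqref{eq:T}, $x_{k+2}=T^2x_k+O(\|x_k\|^{1+\theta})$. Let $\lambda=0$. From \eqref{eq:N},
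\[
\|T^2x\|^2\le N(Tx)\le\|B\|^2\kappa(x)\|x\|^2,
\]
so \eqref{eq:rate} holds. Summing \eqref{eq:k1} from $k$ to infinity now gives $\kappa_k\le C\|x_k\|^\theta$, and the last display yields {\bf ii}.

Let $\lambda>0$. Then $s_k\to\lambda^2$ by \eqref{eq:k2} and $D_k\to0$ by \eqref{eq:k3}. Since
\begin{equation}\label{eq:eps}
\epsilon_k:=\frac{\|x_{k+2}-\lambda^2x_k\|}{\|x_k\|}\le|s_k-\lambda^2|+D_k+C\|x_k\|^\theta,
\end{equation}
we obtain \eqref{eq:rate}. It forces $\lambda\le1$. Any cluster point $u$ of the secants satisfies $T^2u=\lambda^2u$, so $\lambda\in\Lambda$.

Finally let $0<\lambda<1$. Then $\|x_k\|^\theta\le Cq^{2k}$ for some $q\in(0,1)$. Put $\Psi_k=\lambda^2-s_k+C_1q^{2k}$ and $b_k=D_{k+1}+q^k$. For $C_1$ large, \eqref{eq:k3} gives $\Psi_k-\Psi_{k+1}\ge cb_k^2$, so $\Psi_k\downarrow0$. By Lemma~\ref{l:spec},
\[
\{(x,s(x),CD(x)):\ \|x\|=1,\ \kappa(x)\ge\lambda^2/2\}
\]
is a slope set for large $C$. Lemma~\ref{l:loj} gives $|s_k-\lambda^2|^\rho\le CD_k$, and hence $\Psi_{k+1}^\rho\le Cb_k$, because $2\rho\ge1$. Proposition~\ref{p:sum} shows that $\sum D_k<\infty$. Then also $\sum|s_k-\lambda^2|<\infty$, and so $\sum\epsilon_k<\infty$. The vectors $y_k=\lambda^{-k}x_k$ satisfy $\|y_{k+2}-y_k\|=\lambda^{-2}\epsilon_k\|y_k\|$, which proves {\bf i}.
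\end{proof}

\begin{lemma}\label{l:one}
If $B+\lambda I\succ0$, then $x_{k+1}=\lambda x_k+o(\|x_k\|)$. If also $0<\lambda<1$, then $\{\lambda^{-k}x_k\}$ has finite length.
\end{lemma}
\begin{proof}
Let $\lambda>0$ and $b=x_{k+1}-\lambda x_k$. By \eqref{eq:T},
\[
P(Bx_{k+1})-P(\lambda Bx_k)=\xi-\lambda b,\qquad\|\xi\|\le(\epsilon_k+C\|x_k\|^\theta)\|x_k\| .
\]
Firm nonexpansiveness gives $\|\xi-\lambda b\|^2\le\ip{\xi-\lambda b}{Bb}$. Hence $\lambda\ip{(B+\lambda I)b}{b}\le C\|\xi\|\|b\|$, and $\|b\|\le C\|\xi\|$. Both assertions follow, since $\epsilon_k+\|x_k\|^\theta$ tends to $0$ and is summable when $\lambda<1$.

Let $\lambda=0$ and let $u$ be a cluster point of the secants. Then $T^2u=0$. Apply \eqref{eq:P} with $w=tBu$ and $w'=BTu$, to get $t^2N(u)\ge2t\ip{Tu}{BTu}$ for all $t>0$. As $B\succ0$, this gives $Tu=0$, and we conclude by \eqref{eq:T}.
\end{proof}

\subsection{Characteristic exponents}

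When $\lambda\in\{0,1\}$, the tangent iteration no longer determines the behaviour of the sequence, and we use $\varphi$ itself. Let $\Gamma$ be the definable set of pairs $(x,v)$ with $x$ in a small ball around $0$, $\varphi(x)>0$, $v\in\partial\varphi(x)$ and $\|v\|\le1$. On $\Gamma$ we have $\varphi(x)\le C\|x\|$.

If $I+B\succ0$, then $(x_k,v_k)\in\Gamma$ for large $k$. Indeed $d_k\ne0$, since otherwise the sequence would be eventually constant. So $\varphi_k$ decreases strictly to $0$ by \eqref{eq:desc}.

The next two lemmas concern an arbitrary sequence $(x_k,v_k)\in\Gamma$ with $x_k\to0$. Put
\[
R_k:=\|x_k\|\|v_k\|/\varphi_k .
\]

\begin{lemma}\label{l:exp}
There is a finite set $L$ of positive rationals, independent of the sequence, with the following properties.
\begin{itemize}
\item[{\bf a)}] $\liminf R_k>0$.
\item[{\bf b)}] If $R_k\to\infty$, then $\ip{v_k}{x_k}=o(\|x_k\|\|v_k\|)$.
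\item[{\bf c)}] If $R_k\not\to\infty$, then $\varphi_k\asymp\|x_k\|^l$ along a subsequence, for some $l\in L$.
\item[{\bf d)}] If $\varphi_k\asymp\|x_k\|^l$ with $l$ rational, then $\ip{v_k}{x_k}=l\varphi_k+o(\|x_k\|\|v_k\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a curve in $\Gamma$ with $x\to0$, parametrized by $t=\|x\|$. By {\bf d3}, $\varphi(x)\sim at^m$ with $a>0$ and $m>0$ rational, and $tx'=x+o(t)$. So \eqref{eq:chain} gives
\begin{equation}\label{eq:euler}
(m+o(1))\,\varphi(x)=\ip{v}{x}+o(\|x\|\|v\|).
\end{equation}
Thus {\bf a}, {\bf b} and {\bf d} hold along curves. By {\bf d2} they hold along sequences.

Let $L$ be the set of limits of $\ip{v_k}{x_k}/\varphi_k$ over all such sequences with $R_k$ bounded. This set is definable. By {\bf d2} and \eqref{eq:euler}, each of its elements is the exponent $m$ of a curve, so $L$ is finite by {\bf d1}. To prove {\bf c}, pass to a subsequence on which $R_k$ has a finite limit, $\ip{v_k}{x_k}/\varphi_k\to l\in L$, and $\varphi_k/\|x_k\|^l$ has a limit in $[0,\infty]$. A curve with the same limits has $m=l$, so the last limit is finite and positive.
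\end{proof}

The natural radius for the iteration is given by $B$. Where $\ip{Bx}{x}>0$, and for a given $l\in L$, put
\[
r(x):=\ip{Bx}{x}^{1/2},\qquad\Phi(x):=\varphi(x)/r(x)^l .
\]

\begin{lemma}\label{l:sph}
If $r_k\asymp\|x_k\|$ and $\Phi_k\to a\in\R$, then for some $\rho\in[1/2,1)$,
\[
|\Phi_k-a|^\rho\le C\big(r_k^{1-l}\dist(v_k,\R Bx_k)+r_k^\theta\big).
\]
\end{lemma}
\begin{proof}
Let $E_t$ be the set of triples $\big(x/t,\ \Phi(x),\ t^{1-l}\dist(v,\R Bx)\big)$ with $(x,v)\in\Gamma$, $r(x)=t$, $\|x\|\le Ct$ and $\Phi(x)\le a+1$. Along a curve in $E_t$ we can select $v$ definably, and $\ip{Bx}{x'}=0$. So $E_t$ is a slope set by \eqref{eq:chain}, and Lemma~\ref{l:loj} applies.
\end{proof}

\subsection{The sublinear regime}

In this subsection $\lambda=1$ and $I+B\succ0$. By Lemma~\ref{l:one}, $d_k=o(\|x_k\|)$.

\begin{lemma}\label{l:l}
There is $l\in L$ with $l>2$ such that $\varphi_k\asymp\|x_k\|^l$ along a subsequence. Moreover, for each $\theta\in(0,1]$ there is $\eta>0$ such that
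\begin{equation}\label{eq:tel}
\|x_k\|^\theta\,\frac{\varphi_k-\varphi_{k+1}}{\varphi_k}\le C(\varphi_k^\eta-\varphi_{k+1}^\eta).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:chain}, $\{(x,\varphi(x),\|v\|):(x,v)\in\Gamma\}$ is a slope set. Hence $\varphi_{k+1}^\rho\le C\|v_{k+1}\|\le C\|d_k\|$. By \eqref{eq:desc} and Proposition~\ref{p:sum},
\begin{equation}\label{eq:len}
\|x_k\|\le\sum_{j\ge k}\|d_j\|\le C\varphi_k^{1-\rho}.
\end{equation}
Concavity now gives \eqref{eq:tel} with $\eta=\theta(1-\rho)$.

Suppose that $R_k\to\infty$, and put $t_k=\|d_k\|/\|x_{k+1}\|$, so that $t_k\to0$. By \eqref{eq:desc}, $\varphi_k-\varphi_{k+1}\ge c\|d_k\|\|v_{k+1}\|$. For every $M$ and all large $k$ it follows that
\[
\frac{\varphi_k}{\varphi_{k+1}}\ge1+cR_{k+1}t_k\ge(1+t_k)^M\ge\Big(\frac{\|x_k\|}{\|x_{k+1}\|}\Big)^M .
\]
Thus $\varphi_k=O(\|x_k\|^M)$ for every $M$, contrary to \eqref{eq:len}. So Lemma~\ref{l:exp}{\bf c} provides $l$. By Lemma~\ref{l:exp}{\bf a}, $\varphi_k\le C\|x_k\|\|v_k\|=o(\|x_k\|^2)$, whence $l>2$.
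\end{proof}

Fix this $l$. For $K>0$, consider the definable set of points near $0$ given by
\[
Z:=\{x:\ 0<\varphi(x^+)<\varphi(x)\le K\|x\|^l\}.
\]
On $Z$, \eqref{eq:desc} gives $\|d\|\le C\|x\|^{l/2}=o(\|x\|)$. Whenever $d=o(\|x\|)$, we have $Tx=x+o(\|x\|)$, and \eqref{eq:N} gives $\ip{Bx}{x}\ge(1-o(1))\|x\|^2$. So $r(x)\asymp\|x\|$ both on $Z$ and along the sequence, although $B$ may be indefinite. We split the step into a radial and a transversal part:
\begin{equation}\label{eq:split}
x^+=(1-\tau)x+e,\qquad\tau:=-\ip{Bx}{d}/r(x)^2,\qquad\ip{Bx}{e}=0 .
\end{equation}
Then $|\tau|\|x\|+\|e\|\asymp\|d\|$ and $r(x^+)^2=(1-\tau)^2r(x)^2+\ip{Be}{e}$. Hence
\begin{equation}\label{eq:logr}
\log\frac{r(x^+)}{r(x)}=-\tau+O\Big(\frac{\|d\|^2}{\|x\|^2}\Big).
\end{equation}

The next lemma is the central estimate. It says that the decrease of $\varphi$ pays both for the radial motion, with the exact coefficient $l$, and for the transversal motion.

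\begin{lemma}\label{l:key}
There are $c_0,\theta>0$ such that, for all $x\in Z$ near $0$,
\[
l\tau\varphi(x)+c_0\|e\|^2\le(1+\|x\|^\theta)\big(\varphi(x)-\varphi(x^+)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:desc}, we can choose $c_0$ with $2c_0I\prec I+B$ and $c_0\|e\|^2\le\varphi(x)-\varphi(x^+)$ on $Z$ near $0$. This settles the points with $\tau\le0$. By {\bf d5}, it remains to prove the inequality with $o(1)$ in place of $\|x\|^\theta$ along each curve $x=\gamma(t)$ in $Z$ with $\|\gamma(t)\|=t$ and $\tau>0$.

The exponent $m$ of $\varphi\circ\gamma$ is at least $l$. We compare $x^+$ with the point $z:=\gamma((1-\tau)t)$ of the same curve. Since $\tau\to0$, {\bf d3} gives $\gamma'=x/t+o(1)$ and $(\varphi\circ\gamma)'=(m+o(1))\varphi(x)/t$, uniformly on $[(1-\tau)t,t]$. Therefore
\[
z=(1-\tau)x+o(\tau t)=x^+-e+o(\|d\|),\qquad\varphi(z)=\varphi(x)-(m+o(1))\tau\varphi(x).
\]
By \eqref{eq:v} and \eqref{eq:split},
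\[
\ip{v^+}{z-x^+}=\ip{Bd}{e}+o(\|d\|^2)=\ip{Be}{e}+o(\|d\|^2).
\]
So \eqref{eq:low} gives $\varphi(z)-\varphi(x^+)\ge\frac12\ip{(I+B)e}{e}-o(\|d\|^2)$. Using \eqref{eq:desc} for the error term, we obtain
\[
(m+o(1))\tau\varphi(x)+c_0\|e\|^2\le(1+o(1))\big(\varphi(x)-\varphi(x^+)\big).
\]
Both terms on the left are nonnegative and $m\ge l$, so the claim follows.
\end{proof}

\begin{proposition}\label{p:slow}
The sequence $\{\Phi_k\}$ has a limit $a\in(0,\infty)$, the secants have finite length, and
\[
r_k\sim\big(l(l-2)a\,k\big)^{-1/(l-2)} .
\]
\end{proposition}
\begin{proof}
\emph{Convergence of $\Phi_k$.} By Lemma~\ref{l:l}, $1/K_0\le\Phi_k\le K_0$ along a subsequence. Choose $K$ so that $\Phi_k\le2K_0$ implies $x_k\in Z$ for large $k$. Put $\Delta_k=(\varphi_k-\varphi_{k+1})/\varphi_k$, so that $\log(\varphi_{k+1}/\varphi_k)\le-\Delta_k$. If $x_k\in Z$, then $\|d_k\|^2/\|x_k\|^2\le C\|x_k\|^{l-2}\Delta_k$. Together with \eqref{eq:logr} and Lemma~\ref{l:key}, this gives
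\[
\log\Phi_{k+1}-\log\Phi_k\le-c_0\|e_k\|^2/\varphi_k+C\|x_k\|^\theta\Delta_k .
\]
By \eqref{eq:tel}, for suitable $C_1,\eta>0$ the numbers $G_k:=\log\Phi_k+C_1\varphi_k^\eta$ satisfy
\begin{equation}\label{eq:G}
G_k-G_{k+1}\ge c_0\|e_k\|^2/\varphi_k\qquad\text{if }x_k\in Z.
\end{equation}
Start at a late index of the subsequence, where $G_k\le\log(2K_0)$. By induction, all later iterates lie in $Z$ and $G_k$ is nonincreasing. It is bounded below along the subsequence. Hence $\Phi_k\to a\in(0,\infty)$ and $\Psi_k:=G_k-\log a\downarrow0$.

\emph{The radial step.} Put $p_k=\|e_k\|/r_k^{l-1}$ and $b_k=\|e_k\|/r_k$, and recall that $r_{k+1}\sim r_k$. We compute $\ip{v_{k+1}}{x_{k+1}}$ from \eqref{eq:v} and from Lemma~\ref{l:exp}{\bf d}. Equating the results gives
\[
\tau_kr_k^2=l\varphi_{k+1}+o(r_k\|d_k\|).
\]
Since $\|d_k\|\le C|\tau_k|r_k+\|e_k\|$, it follows that
\begin{equation}\label{eq:tau}
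\tau_k=r_k^{l-2}\big(la+o(1+p_k)\big),\qquad\|d_k\|\le Cr_k^{l-1}(1+p_k).
\end{equation}

\emph{Finite length.} By \eqref{eq:split}, $d_k=(e_k-\tau_kx_{k+1})/(1-\tau_k)$. So \eqref{eq:v} and \eqref{eq:tau} give
\[
\dist(v_{k+1},\R Bx_{k+1})\le C(\|e_k\|+r_k\|d_k\|)\le Cr_k^{l-1}(p_k+r_k).
\]
From Lemma~\ref{l:sph} and \eqref{eq:G} we obtain
\[
\Psi_{k+1}^\rho\le C(p_k+r_k^\theta),\qquad\Psi_k-\Psi_{k+1}\ge cp_kb_k\ge cb_k^2 .
\]
If $p_k\ge r_k^\theta$, Proposition~\ref{p:sum} gives $b_k\le C(\Psi_k^{1-\rho}-\Psi_{k+1}^{1-\rho})$. For the other indices, note that $\|d_k\|\ge c\|v_{k+1}\|\ge cr_k^{l-1}$ by Lemma~\ref{l:exp}{\bf a}, so $\Delta_k\ge cr_k^{l-2}$ by \eqref{eq:desc}. For them, therefore, $b_k\le r_k^{\theta+l-2}\le Cr_k^\theta\Delta_k$, which is summable by \eqref{eq:tel}. Thus $\sum b_k<\infty$. By \eqref{eq:split}, consecutive secants differ by at most $Cb_k$.

\emph{The rate.} Let $w_k=r_k^{2-l}$. In \eqref{eq:logr} the error term is $o(\|d_k\|/r_k)$, so \eqref{eq:tau} gives
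\[
w_{k+1}-w_k=l(l-2)a+o(1+p_k).
\]
The numbers $w_j$ are comparable to the increasing numbers $\varphi_j^{(2-l)/l}$. Summing from a fixed large index, we get $\sum_{j<k}p_j=\sum_{j<k}b_jw_j\le Cw_k$. Hence $w_k=l(l-2)ak+o(k+w_k)$, as required.
\end{proof}

\subsection{The superlinear regime}

In this subsection $\lambda=0$ and $B\succ0$. Now $r$ is a norm, and $r_{k+1}=o(r_k)$ by Lemma~\ref{l:one}. Write
\[
\hat x=x/r(x),\qquad r=r(x),\qquad r^+=r(x^+),\qquad\delta=r\big(\widehat{x^+}-\hat x\big),\qquad Q=rr^+/\varphi(x^+).
\]
Let $Y$ be the set of $x$ near $0$ with $0<r^+\le\epsilon r$ and $\varphi(x^+)>0$, where $\epsilon\in(0,1/4]$ is a small constant. It contains $x_k$ for large $k$.

\begin{lemma}\label{l:fast}
Let $x\in Y$ and $r(z)=r^+$. Then
\begin{equation}\label{eq:cmp}
\varphi(z)-\varphi(x^+)\ge rr^+\big(\delta^2/4-r(\hat z-\hat x)^2-Cr\big).
\end{equation}
Near $0$, $Q$ is bounded below on $Y$ by a positive constant, and it is bounded above where $\delta\le1$.
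\end{lemma}
\begin{proof}
By \eqref{eq:v}, $v^+=Bx-Bx^+ +O(r^2)$. With $\zeta=r(\hat z-\hat x)$ we have
\[
\ip{Bx}{z-x^+}=\tfrac12rr^+(\delta^2-\zeta^2),\qquad\ip{Bx^+}{z-x^+}\le0 .
\]
The last two terms of \eqref{eq:low}, taken at $y=x^+$, are together at least $-C(r^+)^2(\delta^2+\zeta^2)$. Choosing $C\epsilon\le1/4$ gives \eqref{eq:cmp}. Next, $\|v^+\|\asymp r$ and
\begin{equation}\label{eq:rad}
\ip{v^+}{x^+}=rr^+\big(1-\delta^2/2-r^+/r+O(r)\big).
\end{equation}
Thus $Q\asymp\|x^+\|\|v^+\|/\varphi(x^+)$, and the two bounds follow from items {\bf a} and {\bf b} of Lemma~\ref{l:exp}.
\end{proof}

\begin{proposition}\label{p:fast}
The secants have finite length, and $r_k\sim la\,r_{k+1}^{\,l-1}$ for some $a>0$ and $l\in L\cap(1,2)$.
\end{proposition}
\begin{proof}
\emph{Choice of $l$.} Suppose that $Q_k\to\infty$. Then $\delta_k>1$ for large $k$. For each cluster point $u$ of $\{\hat x_k\}$, put
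\[
\psi_u(t):=t^2+\inf\{|\varphi(z)|:\ z\in\dom J,\ r(z)=t,\ r(\hat z-u)\le1/4\}.
\]
This is finite for arbitrarily small $t$, hence for all small $t$. These functions belong to one definable family, so by {\bf d6} we can choose a cluster point $u$ for which $\psi_u$ has the largest exponent. Pass to a subsequence with $\hat x_k\to u$ and $\hat x_{k+1}\to u'$. Along it, \eqref{eq:cmp} gives $\psi_u(r_{k+1})\ge cr_kr_{k+1}$, whereas
\[
\psi_{u'}(r_{k+1})\le r_{k+1}^2+\varphi_{k+1}=o(r_kr_{k+1}).
\]
So $\psi_{u'}$ has a larger exponent, a contradiction. By Lemma~\ref{l:exp}{\bf c}, there are $l\in L$ and $K_0$ with $1/K_0\le\Phi_k\le K_0$ along a subsequence.

\emph{Convergence of $\Phi_k$.} Let $8c_0$ be a positive lower bound for $Q$. We claim that, for $x\in Y$ near $0$ with $0<\Phi(x)\le2K_0$,
\begin{equation}\label{eq:Phi}
\Phi(x^+)(1+c_0\delta^2)\le\Phi(x)+\|x\|^\theta .
\end{equation}
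Take a curve $x=\gamma(r)$ in this set, parametrized by $r$, and let $z=\gamma(r^+)$. Both $\hat\gamma$ and $\Phi\circ\gamma$ have limits, so $\hat z-\hat x\to0$ and $\Phi(z)-\Phi(x)\to0$. Dividing \eqref{eq:cmp} by $(r^+)^l$ gives
\[
\Phi(x^+)\big[1+Q\,(\delta^2/4-o(1))\big]\le\Phi(x)+o(1).
\]
If the limit of $\delta$ is positive, the bracket is eventually at least $1+c_0\delta^2$. If it is zero, then $Q$ is bounded, the bracket tends to $1$ and $\Phi(x^+)$ is bounded. In both cases $\Phi(x^+)(1+c_0\delta^2)\le\Phi(x)+o(1)$, and {\bf d5} gives \eqref{eq:Phi}.

Every positive power of $\|x_k\|$ is $O(4^{-k})$. Starting at a late index of the subsequence, induction with \eqref{eq:Phi} shows that $\Phi_k\le2K_0$ from then on, and that $\Phi_k+\sum_{j\ge k}\|x_j\|^\theta$ is nonincreasing. Hence $\Phi_k\to a\ge1/K_0$.

\emph{Finite length and the rate.} Put $\Psi_k=\Phi_k-a+C_14^{-k}$ and $b_k=\delta_k+2^{-k}$. For $C_1$ large, \eqref{eq:Phi} gives $\Psi_k-\Psi_{k+1}\ge cb_k^2$. So $\Psi_k\downarrow0$, $\delta_k\to0$ and $Q_k$ is bounded, that is, $r_k\le Cr_{k+1}^{l-1}$. By \eqref{eq:v},
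\[
\dist(v_{k+1},\R Bx_{k+1})\le Cr_k(\delta_k+r_k)\le Cr_{k+1}^{l-1}b_k .
\]
Lemma~\ref{l:sph} gives $\Psi_{k+1}^\rho\le Cb_k$, and Proposition~\ref{p:sum} gives $\sum\delta_k<\infty$. So the secants have finite length.

Finally, \eqref{eq:rad} and Lemma~\ref{l:exp}{\bf d} give $r_kr_{k+1}\sim l\varphi_{k+1}\sim la\,r_{k+1}^l$. Since $r_k\to0$, we have $l>1$. Since $r_{k+1}=o(r_k)$, we have $l<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Lemma~\ref{l:rate} gives \eqref{eq:rate}, {\bf i} and {\bf ii}. Assume \eqref{eq:h}.

If $0<\lambda<1$, then $\{\lambda^{-k}x_k\}$ has finite length by Lemma~\ref{l:one} and a nonzero limit by {\bf i}. This gives {\bf iv} and the finite length of the secants.

If $\lambda=1$ or $\lambda=0$, the secants have finite length by Propositions~\ref{p:slow} and~\ref{p:fast}. In particular $r_k/\|x_k\|$ has a positive limit. The same propositions then give {\bf iii} with $\nu=1/(l-2)$ and {\bf v} with $\nu=1/(l-1)$.

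The last assertion holds because $\Lambda$ and $L$ are finite and do not depend on the sequence.
\end{proof}

\section{Special cases}\label{s:sp}

Throughout this section $J$ is as in Theorem~\ref{th:main}.

\subsection{Results for the full-step and the damped method}

Let $F$ be analytic, $f=\frac12\|F\|^2$ and $H=F'^*F'+\mu I$ with $\mu\ge0$. Condition \eqref{eq:h} becomes
\[
\sum_{i=1}^mF_i(x_*)\nabla^2F_i(x_*)\prec\lambda F'(x_*)^*F'(x_*)+(1+\lambda)\mu I .
\]
The first corollary does not need this condition. It applies to the linearly convergent sequences considered in \cite{BG,SV}, in finite dimension and for the present class of data.

\begin{corollary}
Let $\mu=0$. Suppose that $x_k\to x_*\in\Omega$ R-linearly and without termination, and that $F'(x_*)$ is injective. Then either $\sigma(x_{k+2})=O(\sigma(x_k)^{1+\theta})$ for some $\theta>0$, or there are $\lambda\in(0,1)$ and nonzero vectors $u,u'$ such that
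\[
x_{2k}=x_*+\lambda^{2k}(u+o(1)),\qquad x_{2k+1}=x_*+\lambda^{2k+1}(u'+o(1)).
\]
Only finitely many values of $\lambda$ occur at $x_*$.
\end{corollary}
\begin{proof}
R-linear convergence excludes $\lambda=1$ in \eqref{eq:rate}. Apply items {\bf i} and {\bf ii}.
\end{proof}

With enough damping the result is global, and $F'$ may have any rank.

\begin{corollary}\label{c:glob}
Suppose that $\dom J$ is bounded, with closure in $\Omega$, and that $\mu>\sup_{\dom J}\|\nabla^2f\|$. For every $x_0\in\dom J$, the sequence \eqref{eq:it} converges to a stationary point $x_*$ of \eqref{eq:p}. Either it reaches $x_*$ in finitely many steps, or its secants have finite length and one of items {\bf iii}--{\bf v} of Theorem~\ref{th:main} holds.
\end{corollary}
\begin{proof}
Convergence follows by the usual argument \cite{ABS}, which we recall. By \eqref{eq:opt}, $\varphi_k-\varphi_{k+1}\ge\frac\mu2\|d_k\|^2$ and $\|v_{k+1}\|\le C\|d_k\|$. So $\varphi_k$ decreases to a finite limit $\varphi_\infty$. The triples $(x,\varphi(x),\|v\|)$ with $v\in\partial\varphi(x)$ and $\varphi(x)\le\varphi_0$ form a slope set with $x$ and $\varphi$ bounded. Lemma~\ref{l:loj} gives $(\varphi_{k+1}-\varphi_\infty)^\rho\le C\|d_k\|$, and Proposition~\ref{p:sum} gives $\sum\|d_k\|<\infty$. The limit is stationary by \eqref{eq:opt}. Since $\nabla^2f(x_*)\prec\mu I\preceq H(x_*)$, condition \eqref{eq:h} holds for every $\lambda$.
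\end{proof}

\subsection{Results for the forward-backward method and for extrapolation}

Taking $H=I/\alpha$ in Theorem~\ref{th:main} gives the discrete form of the gradient conjecture. The gradient method is the case $J=0$, and the proximal point method is the case $f=0$.

\begin{corollary}
Let $f$ be analytic and $\alpha>0$. Suppose that $x_{k+1}=\prox_{\alpha J}(x_k-\alpha\nabla f(x_k))$ converges to $x_*\in\Omega$ without termination. If $\alpha\nabla^2f(x_*)\prec I$, then the secants have finite length and one of items {\bf iii}--{\bf v} holds. If the convergence is not R-linear, then $\alpha\nabla^2f(x_*)\prec2I$ suffices, and {\bf iii} holds.
\end{corollary}

Since the leading term of the error is known, it can be removed without any knowledge of $x_*$, $\lambda$ or $\nu$.

\begin{corollary}
In Theorem~\ref{th:main}, let $(k',k'')=(k+2,k+4)$ if $0<\lambda<1$, and let $(k',k'')=(2k,4k)$ if $\lambda=1$ and \eqref{eq:h} holds. In both cases,
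\[
x_k+\frac{x_{k'}-x_k}{1-q_k}=x_*+o(\sigma(x_{k''})),\qquad\text{where } q_k:=\frac{\|x_{k''}-x_{k'}\|}{\|x_{k'}-x_k\|}.
\]
\end{corollary}
\begin{proof}
Let $q=\lambda^2$ in the first case and $q=2^{-\nu}$ in the second. Up to $o(\sigma(x_k))$, we have $x_{k'}-x_*=q(x_k-x_*)$ and $x_{k''}-x_*=q^2(x_k-x_*)$. Hence $q_k\to q\in(0,1)$, and the formula follows.
\end{proof}

\subsection{Sharpness of the Hessian bound}

\begin{proposition}
For each $\lambda\in[0,1]$ there is an analytic $F$ on an open subset of $\R^2$ with the following property. For $J=0$ and $\mu=0$, some sequence satisfies the hypotheses of the first part of Theorem~\ref{th:main} with this $\lambda$, and $\nabla^2f(x_*)\preceq(1+\lambda)H(x_*)$, but its secants do not converge. For $\lambda\in\{0,1\}$, the even secants can be dense in the unit circle.
\end{proposition}
\begin{proof}
In all three examples $x_*=0$ and $H(0)=I$.

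For $0<\lambda<1$, take $F(\xi_1,\xi_2)=(\xi_1,\xi_2,1-\lambda\xi_1\xi_2)$. The eigenvalues of $\nabla^2f(0)$ are $1\pm\lambda$. One step maps $(t,0)$ to $(0,\lambda t/(1+\lambda^2t^2))$, and symmetrically for $(0,t)$. So the secants alternate between the two axes.

For $\lambda=0$, identify $\R^2$ with $\mathbb C$ and take $F(z)=z/(1-z)$ on the unit disc. Then $\nabla^2f(0)=I$ and $z^+=z^2$. For almost every argument of $z_0$, the even secants are dense.

For $\lambda=1$, take $F(z)=(ze^{i|z|^2},\,1+|z|^2/2)\in\mathbb C\times\R$. Then $f=\frac12+|z|^2+|z|^4/8$, so $\nabla^2f(0)=2I$. The iteration commutes with rotations. At $z=t>0$, the step $\xi_1+i\xi_2$ minimizes
\[
(t+\xi_1)^2+(\xi_2+2t^2\xi_1)^2+(1+t^2/2+t\xi_1)^2 .
\]
Solving this problem gives
\[
z^+=-z\,\frac{1-|z|^2/2-i|z|^2(4+|z|^2)}{1+|z|^2}=-z\Big(1-\big(\tfrac32+4i\big)|z|^2+O(|z|^4)\Big).
\]
For small $z_0\ne0$ we get $|z_k|^2\sim1/(3k)$. The argument of $(-1)^kz_k$ changes by $-(4+o(1))/(3k)$ at step $k$. These increments tend to $0$ and have infinite sum, so the even secants are dense.
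\end{proof}

\section{Final remark}

Theorem~\ref{th:main} describes convergent sequences. Apart from Corollary~\ref{c:glob}, we do not say which starting points lead to convergence, and the proofs give no bound on the index at which the asymptotic behaviour sets in. In this respect the theorem complements the explicit radii of the majorant theory. It would be natural to ask for effective bounds on the exponents when the data are polynomial, and for a version in Hilbert spaces.

\end{document}
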